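# Optimal estimators for monotone operator regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies regression problems in which the regression function is a bounded monotone operator on $\mathbb R^d$. The operator need not be continuous, nor the gradient of a convex function. Using a new result on approximation by affine maps over ellipsoids, we show that the $L_p$-entropy of this class has exact order $\delta^{-\max\{d,\,p(d-1)/2\}}$ for every finite $p\ne 2d/(d-1)$. Consequently, the minimax risk is $\Theta(n^{-2/(d+2)})$, as for Lipschitz functions, if the design density is bounded in $L_q$ for some $q>d$. For $q<d$ we find the exact, slower rate. One convex program, of size polynomial in $n$ and $d$, attains all these rates up to logarithmic factors.

## 1 INTRODUCTION

We consider estimating, from noisy i.i.d. samples, a bounded vector field $F$ on a bounded subset of $\mathbb R^d$ which is only known to be *monotone*:

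$$\langle F(x)-F(z),\,x-z\rangle\ge 0\quad\text{for all }x,z. \tag{1}$$

For $d=1$ this is isotonic regression. In higher dimensions, (1) holds for subgradients of convex functions and so for quadratic optimal transport maps. It also holds for many fields without a potential, such as the operators of convex-concave saddle problems and of monotone games (Rosen, 1965). Up to sign it is the law of demand, which a market can obey without maximizing any utility (Hildenbrand, 1983). To our knowledge, the $L_2$-entropy and the minimax rate of this class were unknown. We determine both.

Our starting point is the work of Balázs et al. (2015) on convex regression. Following Bronshteyn and Ivanov (1975), their Lemma 4.1 approximates a convex function $f$ by covering the image of $\nu(x)=x+t\nabla f(x)$. The proof that $\nu$ expands distances uses only (1), which suggests that monotonicity alone may determine the rate. However, the resulting pieces are described by tangent planes of $f$, and a general operator has none. One can instead discretize the Lipschitz inverse of $\nu$ (Minty, 1962) to accuracy $r$ with $O(r^{-d})$ bits. But this moves the jumps of $F$ by $r$, causing an $L_2$-error of order $\sqrt r$.

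The earlier results that we know treat monotone operators as functions of bounded variation (Alberti and Ambrosio, 1999). This gives the $L_1$-entropy bound $O(\delta^{-d})$ (Ancona et al., 2016). For the squared $L_2$-error and $d\ge2$ it gives, up to logarithms, only the rate $n^{-1/d}$. That rate is optimal for bounded variation (del Álamo et al., 2021) and for coordinatewise monotone functions (Han et al., 2019). For gradients of convex functions, the $L_2$-entropy bound $O(\delta^{-d})$ follows from Bronshtein (1976) and the inequality $\|\nabla f-\nabla g\|_2^2\le C\|f-g\|_\infty$ (cf. Chazal et al., 2010). This argument needs the potential.

We first prove a structure theorem for all bounded monotone operators (Section 3). From it we obtain their entropy, with and without bracketing (Section 4.1). The phase transition at $p=2d/(d-1)$ appears to be new even for gradients. For bounded design densities the minimax rate is $n^{-2/(d+2)}$, with no logarithmic factor (Section 4.2). In high dimension this nearly doubles the earlier exponent, and assuming a potential does not improve it. Finally, Section 4.3 gives a near-optimal monotone estimator that is computable in polynomial time and needs no knowledge of the design or the noise level.

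## 2 REGRESSION PROBLEMS

Let $|\cdot|$ be the Euclidean norm, $\mathbb B$ the closed unit ball of $\mathbb R^d$, and $\|\cdot\|_p$ the $L_p$-norm under the uniform distribution on $\mathbb B$. Let $\mathcal M$ be the class of monotone maps $F:\mathbb R^d\to\mathbb B$. These are continuous almost everywhere, and we take all data-dependent selections to be measurable.

After rescaling, $\mathcal M$ covers every bounded monotone map on a bounded set, by the next lemma. The lemma is classical (Debrunner and Flor, 1964; see Bauschke and Wang, 2009, for a constructive version). We prove it because our estimator uses the formula.

**Lemma 2.1.** *Every monotone $F:\mathbb X\to\mathbb B$ with $\emptyset\neq\mathbb X\subseteq\mathbb B$ has an extension in $\mathcal M$.*

*Proof.* For $y\in\mathbb B$ and a probability measure $\pi$ on the closure of the graph of $F$, let
$$\Gamma_x(y,\pi)\doteq\int\langle y-y',x-x'\rangle\,d\pi(x',y').$$
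By the minimax theorem there is a pair $(y_x,\pi_x)$ with $\Gamma_x(y,\pi_x)\le \Gamma_x(y_x,\pi)$ for all $y,\pi$. For $x\in\mathbb X$ we choose $y_x=F(x)$ and the point mass at $(x,F(x))$, which is such a pair by (1). Define

$$F(x)\doteq\tfrac12\Big(y_x+\int y'\,d\pi_x\Big),\qquad x\in\mathbb R^d. \tag{2}$$

Adding $\Gamma_x(y_z,\pi_x)\le \Gamma_x(y_x,\pi_z)$ and $\Gamma_z(y_x,\pi_z)\le \Gamma_z(y_z,\pi_x)$ gives (1). □

Fix $\rho\ge2$, $\sigma>0$ and $q\in(1,\infty]$. Let $\mathcal D_q$ be the set of distributions of $(X,Y)$ such that:

- the law $\mu$ of $X$ has a density $w$ with respect to the uniform distribution on $\mathbb B$, and $\|w\|_q\le\rho$;
- $Y=F_*(X)+\xi$, where $F_*\in\mathcal M$ and $\mathbb E[e^{\langle s,\xi\rangle}\mid X]\le e^{\sigma^2|s|^2/2}$ for all $s\in\mathbb R^d$.

An estimator $F_n$ is computed from $n$ independent copies $(X_i,Y_i)$. With $\|G\|_\mu^2\doteq\int|G|^2d\mu$, the minimax risk is
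$$L_n(\mathcal D_q)\doteq\inf_{F_n}\sup_{\mathcal D_q}\mathbb E\|F_n-F_*\|_\mu^2 .$$
An estimator is *near-optimal* if it attains this up to a power of $\ln n$. Whenever $q$ is given, we set $p\doteq2q/(q-1)$, with $p=2$ for $q=\infty$. Hölder's inequality then gives

$$\|G\|_\mu^2\le\rho\,\|G\|_p^2. \tag{3}$$

Let $\mathcal H_p(\delta)$ be the logarithm of the least number of $L_p$-balls of radius $\delta$ covering $\mathcal M$. A *bracket* $(g,b)$ is the set of all $F$ with $|F(x)-g(x)|\le b(x)$ for every $x\in\mathbb B$, and its size is $\|b\|_p$. Covering by brackets of size at most $\delta$ defines $\mathcal H_p^{[\,]}(\delta)\ge\mathcal H_p(\delta)$.

We often use the following consequence of Jensen's inequality:

$$\mathbb E\,e^{W_k}\le A\ \text{ for }k=1,\dots,N\quad\Longrightarrow\quad\mathbb E\max_kW_k\le\ln(AN). \tag{4}$$

The positive constants $c,C$, and those in $\asymp$, may change between occurrences. They depend only on $d$, and in Section 4 also on $p,\rho,\sigma$.

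## 3 APPROXIMATION ERROR BOUNDS

We call the numbers $r\in\{1,1/2,1/4,\dots\}$ *levels*. For an ellipsoid $E=z_E+M_E\mathbb B$, let $E^*\doteq z_E+2M_E\mathbb B$. We write $M\sim M'$ if $cM\mathbb B\subseteq M'\mathbb B\subseteq CM\mathbb B$. Such matrices have comparable singular values, and $|M^\top y|\asymp|M'^\top y|$ for all $y$.

The next theorem underlies all our upper bounds.

**Theorem 3.1.** *Let $F\in\mathcal M$. For every level $r$ there is a finite family $\mathcal E_r$ of ellipsoids, called cells, which cover $\mathbb B$, have centers in $\mathbb B$ and semi-axes in $[cr^2,r]$, and satisfy the following.*

*(a) For each $E\in\mathcal E_r$ there is an affine map $a_E$ with $|M_E^\top(F-a_E)|\le Cr^2$ on $E^*$. If $F=(F_1+F_2)/2$ with $F_1,F_2\in\mathcal M$, the same holds for $F_1$ and $F_2$, each with its own affine map.*

*(b) If $E\in\mathcal E_r$, $E'\in\mathcal E_r\cup\mathcal E_{r/2}$ and $E^*$ meets $(E')^*$, then $M_E\sim M_{E'}$. Each $E$ has at most $C$ such neighbors $E'$.*

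*(c) With $m_E\doteq r^{2d}/|\det M_E|$, we have $\sum_{E\in\mathcal E_r}m_E\le C$.*

*Proof.* See Appendices A.1–A.3. □

The cells play the role of Macbeath regions in cap coverings of convex bodies (Bárány and Larman, 1988), and (c) resembles the volume-sensitive counts of Arya et al. (2022). Here there is no convex body to cover. We obtain (c) by applying the map $\nu$ to an auxiliary smooth operator, which expands strongly wherever the cells of $F$ are small.

Let $s_1\le\dots\le s_d$ be the semi-axes of $E\in\mathcal E_r$, and set $\beta_E\doteq r^2/s_1$. Then $\beta_E\le C$, and (a) gives $|F-a_E|\le C\beta_E$ on $E^*$. Since $m_E=r^d\prod_i(r/s_i)$ and $|\det M_E|=m_E\prod_i(s_i/r)^2$, part (c) implies, for all $b>0$,

$$\#\mathcal E_r\le Cr^{-d},\qquad \#\{E\in\mathcal E_r:\beta_E>b\}\le \frac{Cr^{1-d}}{b},\qquad \sum_{E\in\mathcal E_r}\operatorname{vol}(E)\beta_E^2\le Cr^2. \tag{5}$$

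In particular, $K$ affine pieces approximate $F$ with $L_2$-error $O(K^{-1/d})$, regardless of its jumps.

## 4 MONOTONE OPERATOR REGRESSION

Define
$$\gamma_p\doteq\max\{d,\ p(d-1)/2\},\qquad p_*\doteq 2d/(d-1),$$
with $p_*=\infty$ for $d=1$. For $p=2q/(q-1)$, the condition $p<p_*$ means $q>d$. We begin with the lower bounds.

**Theorem 4.1.** *For $1\le p<\infty$ and $\delta\le c$, we have $\mathcal H_p(\delta)\ge c\,\delta^{-\gamma_p}$. For $q\in(1,\infty]$, we have $L_n(\mathcal D_q)\ge c\,n^{-2/(2+\gamma_p)}$. Both bounds hold already for subgradients of convex functions on $\mathbb B$.*

*Proof.* Let $\iota\doteq0$ if $p\le p_*$ and $\iota\doteq1$ otherwise. For small $r$, pick $K\asymp r^{\iota-d}$ points $z_k\in\frac12\mathbb B$ at mutual distance at least $2r$, with first coordinate zero if $\iota=1$. Let
$$f(x)\doteq\tfrac14\big(|x|^2+\iota|x_1|\big),\qquad \ell_k(x)\doteq\tfrac14\big(2\langle z_k,x\rangle-|z_k|^2+r^2\big).$$
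The sets $U_k\doteq\{\ell_k>f\}=\{|x-z_k|^2+\iota|x_1|<r^2\}$ are disjoint translates of each other, of volume $\asymp r^{d+\iota}$.

For $T\subseteq\{1,\dots,K\}$, let $F_T$ be a subgradient of $\max\{f,\max_{k\in T}\ell_k\}$ on $\mathbb B$, extended by Lemma 2.1. Up to null sets, adding $k$ to $T$ changes $F_T$ within $\mathbb B$ only on $U_k$. The change has norm at most $r^{1-\iota}/2$, and at least $r^{1-\iota}/4$ on half of $U_k$.

Put $\delta\doteq r^{1-\iota+2\iota/p}$, so that $K\asymp\delta^{-\gamma_p}$. The Varshamov–Gilbert bound gives $e^{cK}$ operators $F_T$ at mutual $L_p$-distance at least $c\delta$. This proves the first claim.

For the second, let the noise be $\mathcal N(0,\sigma^2I)$. If $\iota=0$, let $X$ be uniform on $\mathbb B$. If $\iota=1$, draw $X$ uniformly from $\bigcup_kU_k$ with probability $c_1\delta^2$, and uniformly from $\mathbb B$ otherwise. The union has volume $\asymp r^2\le\delta^2$, so its probability is $\asymp\delta^2$. Moreover, $\|w\|_q\le1+Cc_1\delta^2r^{-4/p}\le2$ for a small constant $c_1$.

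In both cases, adding one index changes $F_T$ by $\asymp\delta^2/K$ in squared $L_2(\mu)$-norm. The two sample distributions thus have Kullback–Leibler divergence at most $Cn\delta^2/K$. This is bounded for $\delta\asymp n^{-1/(2+\gamma_p)}$, and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $L_n(\mathcal D_q)\ge c\delta^2$. □

### 4.1 Covering results

Describing each cell separately would cost a logarithmic factor. To avoid it, we describe each cell relative to a cell of the previous level, as in the tree encoders of Cohen et al. (2001).

A *sketch* of $E\in\mathcal E_r$ is a pair $(\hat E,\hat a)$ of an ellipsoid and an affine map such that
$$E\subseteq\hat E\subseteq E^*,\qquad |M_E^\top(\hat a-a_E)|\le r^2\ \text{ on }E^*.$$

**Lemma 4.1.** *From $r$ and a sketch of $E'\in\mathcal E_{2r}$, without further knowledge of $F$, one can form a list of at most $C$ pairs that contains a sketch of every $E\in\mathcal E_r$ meeting $E'$. One fixed list of at most $C$ pairs contains a sketch of every $E\in\mathcal E_1$.*

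*Proof.* Write the given sketch as $(\hat z+\hat M\mathbb B,\hat a)$, with $\hat M$ positive definite. By Theorem 3.1(b), $\hat M\sim M_{E'}\sim M_E$. Consider the triple
$$\hat M^{-1}(z_E-\hat z),\qquad \hat M^{-1}M_E,\qquad u\mapsto r^{-2}\hat M^\top(a_E-\hat a)(\hat z+\hat Mu).$$
The vector, the matrix and the inverse of the matrix have norm at most $C$.

To bound the affine map, take $x\in E\cap E'$. The set $x+c\hat M\mathbb B$ lies in $E^*\cap(E')^*$, where both $|\hat M^\top(a_E-F)|$ and $|\hat M^\top(\hat a-F)|$ are at most $Cr^2$. So the affine map is bounded by $C$ on a ball of radius $c$ centered in $\mathbb B$, and its coefficients are bounded too.

The triple therefore lies in a compact set depending only on $d$. Round it to a fixed finite net of this set and undo the change of coordinates, obtaining $(z^\circ,M^\circ,a^\circ)$. If the net is fine enough in terms of $d$, then $(z^\circ+\frac32M^\circ\mathbb B,\,a^\circ)$ is a sketch of $E$.

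For $r=1$ we have $M_E\sim I$ and $|F|\le1$, so the same argument applies with $\hat z=0$, $\hat M=I$ and $\hat a=0$. □

**Theorem 4.2.** *For $1\le p<\infty$ and $\delta\in(0,1]$,*
$$\mathcal H_p^{[\,]}(\delta)\le\begin{cases}C\,\delta^{-\gamma_p}&\text{if }p\ne p_*,\\ C\,\delta^{-d}\ln^{(d+1)/2}(2/\delta)&\text{if }p=p_*.\end{cases}$$

*Proof.* We may assume $p\ge2$. Fix a level $h$ and a number $\alpha>0$, and set $b_r\doteq h(h/r)^\alpha$. Given $F\in\mathcal M$, call $E\in\mathcal E_r$ *good* if $r\le h$ and $\beta_E\le b_r$, and *bad* otherwise.

Let $C_0\ge1$ be a constant bounding all $\beta_E$, and let $r_0\le h$ be the largest level with $b_{r_0}\ge C_0$. Then $b_{r_0}\asymp1$ and $r_0\asymp h^{1+1/\alpha}$. All cells of level $r_0$ are good, and we discard the finer levels. By (5), the number of bad cells is at most $CN$ and $\sum_{E\text{ good}}\operatorname{vol}(E)\beta_E^p\le CR$, where

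$$N\doteq\sum_{r_0\le r\le h}\frac{r^{1-d}}{b_r}=h^{-d}\sum_{r_0\le r\le h}\Big(\frac hr\Big)^{d-1-\alpha},\qquad R\doteq\sum_{r_0\le r\le h}r^2b_r^{p-2}=h^p\sum_{r_0\le r\le h}\Big(\frac hr\Big)^{\alpha(p-2)-2}.$$

For each $x\in\mathbb B$, pick a cell containing $x$ at the levels $1,1/2,\dots$, stopping at the first good one. Call all cells picked in this way *nodes*. The good nodes cover $\mathbb B$. Every node of level $r<1$ meets a bad node of level $2r$, and we declare one of these its parent. There are at most $C$ roots, and each node has at most $C$ children. Hence the forest has at most $CN$ nodes.

List the nodes level by level. For each, record whether it is good, its number of children, and the position of a sketch of it in the list that Lemma 4.1 forms from its parent's sketch (or in the fixed list, for a root). Together with the number of roots, this takes at most $CN$ bits.

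These bits determine a bracket. A sketch of $E$ determines $\beta_E$ within a factor of two, and $|F-\hat a|\le C\beta_E$ on $\hat E$. For $x\in\mathbb B$, take the first good node with $x\in\hat E$, set $g(x)\doteq\hat a(x)$, and let $b(x)$ be the error bound computed from its sketch. Then $F$ lies in $(g,b)$ and $\|b\|_p^p\le CR$. Therefore $\mathcal H_p^{[\,]}(CR^{1/p})\le CN$. It remains to choose $\alpha$ and $h$.

**Case $p<p_*$:** Take $\alpha>d-1$ with $\alpha(p-2)<2$. Both sums are dominated by the term $r=h$, so $N\asymp h^{-d}$ and $R\asymp h^p$. Choose $h\asymp\delta$.

**Case $p=p_*$:** Take $\alpha=d-1$. Then $N\le Ch^{-d}\ln(2/h)$ and $R\le Ch^p\ln(2/h)$. Choose $h\asymp\delta\ln^{-1/p}(2/\delta)$, and note that $1+d/p_*=(d+1)/2$.

**Case $p>p_*$:** Take $2/(p-2)<\alpha<d-1$. Both sums are dominated by the term $r=r_0$, so $N\asymp r_0^{1-d}$ and $R\asymp r_0^2$. Choose $h$ such that $r_0\asymp\delta^{p/2}$. □

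For comparison, the entropy exponent of coordinatewise monotone functions is $\max\{d,p(d-1)\}$ (Gao and Wellner, 2007). Their transition occurs at $d/(d-1)\le2$, while ours lies above $2$ in every dimension.

### 4.2 Optimal least squares estimators

For $d\ge3$ the $L_2$-entropy integral of $\mathcal M$ diverges polynomially. In this situation least squares over the whole class can be suboptimal, as it is in convex regression (Kur et al., 2024). Like Balázs et al. (2015), we therefore restrict the class.

Let $\delta\doteq n^{-1/(2+\gamma_p)}$. Form $\mathcal G$ by taking one member of $\mathcal M$ from each bracket of a minimal cover by brackets of size at most $\delta$. Let $F_n$ minimize $\sum_i|Y_i-G(X_i)|^2$ over $G\in\mathcal G$.

**Theorem 4.3.** *For $q\ne d$ this estimator is optimal up to a constant factor, and*
$$L_n(\mathcal D_q)\asymp\begin{cases}n^{-2/(d+2)}&\text{if }d<q\le\infty,\\ n^{-2(q-1)/((d+1)q-2)}&\text{if }1<q<d.\end{cases}$$

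*Proof.* Both expressions equal $\delta^2$, so the lower bound is Theorem 4.1. The upper bound is the usual argument for finite classes.

For $G\in\mathcal G$, let $D\doteq G-F_*$ and $W_G\doteq|D(X)|^2-2\langle D(X),\xi\rangle$. The estimator minimizes the sample mean $\bar W_G$. Set $s\doteq1/(4+4\sigma^2)$. Using $|D|\le2$ and $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb E\,e^{-sW_G}\le\mathbb E\,e^{-s|D(X)|^2/2}\le e^{-s\|D\|_\mu^2/4}.$$
By independence and (4), $\mathbb E\max_G\big(\frac14\|G-F_*\|_\mu^2-\bar W_G\big)\le\ln(\#\mathcal G)/(sn)$. By (3), $\mathbb E\bar W_{F_n}\le\min_G\|G-F_*\|_\mu^2\le4\rho\delta^2$. Theorem 4.2 now gives
$$\mathbb E\|F_n-F_*\|_\mu^2\le C\big(\delta^2+\delta^{-\gamma_p}/n\big)\le C\delta^2.\qquad\square$$

For $d\ge2$ the exponent tends to zero as $q\downarrow1$. So, unlike in Lipschitz convex regression, no polynomial rate holds without an assumption on the design.

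### 4.3 Near-optimal estimators in polynomial time

The class $\mathcal G$ is exponentially large. For $d\ge2$ we now give a tractable alternative, a multiscale residual estimator in the sense of Nemirovski (1985). Kur and Putterman (2022) used local affine fits on $n^{O(d)}$ simplices for convex regression. We need only about $n^2$ test sets, because sets that are thin in a single direction suffice. Such sets are familiar from edge estimation (Donoho, 1999).

Divide $[-1,1]$ into $\lfloor n^{1/(d-1)}\rfloor$ equal intervals. Take the vectors with one coordinate equal to $1$ and all others at midpoints of these intervals, and normalize them to obtain a set $\mathcal U$. Then $\#\mathcal U\le dn$, and every unit vector is, up to sign, within $Cn^{-1/(d-1)}$ of $\mathcal U$. Let $\mathcal P$ be the family of *plates*
$$X_i+\{v:\ |v|\le s,\ |\langle u,v\rangle|\le t\},$$
where $i\le n$, $u\in\mathcal U$, and $s,t\in[n^{-2},1]$ are powers of two.

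For $P\in\mathcal P$, let $\Pi_P$ be the orthogonal projection of $(\mathbb R^d)^n$ onto the subspace $\{(a(X_i)\mathbf 1_P(X_i))_{i\le n}:a\text{ affine}\}$. Its rank is at most $d(d+1)$. With $\mathbf Y\doteq(Y_1,\dots,Y_n)$, consider

$$\begin{aligned}&\min_{y\in(\mathbb R^d)^n}\ \max_{P\in\mathcal P}\ |\Pi_P(\mathbf Y-y)|\\&\text{subject to}\quad |y_i|\le1,\quad\langle y_i-y_j,X_i-X_j\rangle\ge0,\quad i,j=1,\dots,n.\end{aligned} \tag{6}$$

Take any feasible $y$ whose objective value is within $1$ of the minimum. Let $F_n\in\mathcal M$ be the extension (2) of $X_i\mapsto y_i$.

Problem (6) is a second-order cone program with $nd+1$ variables and $O(dn^2\ln^2n)$ constraints. The design points are almost surely distinct, and then $y_i=X_i/2$ is strictly feasible. So (6) is solvable in time polynomial in $n$, $d$ and the bit length of the data.

Evaluating (2) is a smaller cone program, which need not be solved exactly. A duality gap $\eta$ yields a value $\tilde F(x)$ with $\langle\tilde F(x)-F_n(z),x-z\rangle\ge-\eta/2$ for all $z$. Taking $z=x\pm\sqrt\eta\,e_j$ and integrating along coordinate lines gives $\|\tilde F-F_n\|_1\le C\sqrt\eta$, which is negligible for $\eta=2^{-n}$.

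The analysis rests on the following deterministic lemma.

**Lemma 4.2.** *Let $d,n\ge2$ and $2\le p<\infty$, and let $C_1/n\le\lambda\le1$ for a large constant $C_1$. For any $F_1,F_2\in\mathcal M$, the design points are covered by a list $\mathcal Q$ of plates from $\mathcal P$, with numbers $\beta_P\le C$, such that $F_1-F_2$ is within $C\beta_P$ of an affine map on each $P\in\mathcal Q$, and*
$$\#\mathcal Q\le C\lambda^{-1}\ln n,\qquad\Big\|\sum_{P\in\mathcal Q}\beta_P^2\mathbf 1_P\Big\|_{p/2}\le C\lambda^{2/\gamma_p}\ln n.$$

*Proof.* Apply Theorem 3.1 to $(F_1+F_2)/2$, and put $g_E\doteq s_2^{d-1}\beta_E$. Follow cells containing a given $x\in\mathbb B$ through the levels. The value $g_E$ starts at order one, changes by bounded factors, and tends to zero. Hence the cells with $c\lambda\le g_E\le\lambda$ cover $\mathbb B$. Call them *selected*.

A selected cell of level $r$ has $r\ge s_2\ge c\lambda^{1/(d-1)}$, so only $O(\ln n)$ levels occur. It also has $s_1\ge cs_2^2$. For large $C_1$, this gives $s_1\ge8n^{-2}$ and a vector $u\in\mathcal U$ within $s_1/s_2$ of a unit vector $e$ along the shortest axis of $E$.

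Choose powers of two $s\in(s_2/8,s_2/4]$ and $t\in(s_1/8,s_1/4]$, and let $Q\doteq\{v:|v|\le s,\ |\langle u,v\rangle|\le t\}$. Every $v\in Q$ has $|\langle e,v\rangle|\le s_1/2$, so $Q\subseteq M_E\mathbb B$. Also $\operatorname{vol}(Q)\asymp s_1s_2^{d-1}$.

Take a maximal set of design points $X_i\in E$ for which the sets $X_i+Q/2$ are disjoint. Add their plates $P=X_i+Q$ to $\mathcal Q$, with $\beta_P\doteq\beta_E$. These plates cover the design points in $E$, lie in $E^*$, and overlap at most $3^d$ times. The affine approximation follows from Theorem 3.1(a).

Using the two shortest axes, $|\det M_E|\le m_E(s_1s_2/r^2)^2=m_Es_2^2/\beta_E^2$. Hence the number of plates contributed by $E$ is at most
$$\frac{C\operatorname{vol}(E)}{s_1s_2^{d-1}}\le\frac{Cm_E\,s_2^2}{r^2g_E}\le\frac{Cm_E}{\lambda}.$$
Theorem 3.1(c) gives the bound on $\#\mathcal Q$. Similarly, since $p_*-2=2/(d-1)$,
$$\operatorname{vol}(E)\beta_E^{p_*}\le Cm_E\,g_E^{2/(d-1)}\le Cm_E\lambda^{2/(d-1)}.$$

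Sum this over the selected cells of one level. Use Hölder's inequality and $\sum_E\operatorname{vol}(E)\le C$ if $p\le p_*$, and use $\beta_E\le C$ otherwise. In both cases $\sum_E\operatorname{vol}(E)\beta_E^p\le C\lambda^{p/\gamma_p}$. The plates of one level overlap at most $C$ times by Theorem 3.1(b), so their part of $\sum_P\beta_P^2\mathbf 1_P$ has $L_{p/2}$-norm at most $C\lambda^{2/\gamma_p}$. Summing over the levels finishes the proof. □

**Theorem 4.4.** *Let $d,n\ge2$. The estimator defined by (6) and (2), which does not depend on $q,\rho,\sigma$, satisfies for every $q\in(1,\infty]$*
$$\sup_{\mathcal D_q}\mathbb E\|F_n-F_*\|_\mu^2\le C\,n^{-2/(2+\gamma_p)}\ln^2n\le C\,L_n(\mathcal D_q)\ln^2n.$$

*Proof.* Set $\delta\doteq n^{-1/(2+\gamma_p)}$ and $\lambda\doteq\delta^{\gamma_p}=1/(n\delta^2)$. The loss is at most $4$, so we may assume that $n$ is large enough for $\lambda\ge C_1/n$. Let $D\doteq F_n-F_*$ and $\|D\|_n^2\doteq\frac1n\sum_i|D(X_i)|^2$. Let $n_P$ count the design points in $P$, and define
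$$\Xi\doteq\max_{P\in\mathcal P}|\Pi_P(\xi_1,\dots,\xi_n)|,\qquad\Delta\doteq\max_{P\in\mathcal P}\big(n_P-2n\mu(P)\big)_+.$$

Condition on the design and average the subgaussian bound over a Gaussian vector. This gives
$$\mathbb E\exp\big(|\Pi_P(\xi_1,\dots,\xi_n)|^2/(4\sigma^2)\big)\le2^{d(d+1)/2}.$$
Given the center of $P$, the count $n_P-1$ is binomial, so $\mathbb E\,e^{n_P-2n\mu(P)}\le e$. By (4), $\mathbb E[\Xi^2+\Delta]\le C\ln n$.

The true values $F_*(X_i)$ are feasible in (6). Hence $|\Pi_P(D(X_i))_{i\le n}|\le2\Xi+1$ for all $P\in\mathcal P$. Apply Lemma 4.2 to $F_n$ and $F_*$. For $P\in\mathcal Q$, the Pythagorean theorem gives
$$\sum_{i:\,X_i\in P}|D(X_i)|^2\le(2\Xi+1)^2+Cn_P\beta_P^2.$$
Sum over $\mathcal Q$, and use $n_P\le\Delta+2n\mu(P)$ and (3). The bounds of Lemma 4.2 are deterministic, so

$$\mathbb E\|D\|_n^2\le\frac{C\ln n}{n\lambda}\,\mathbb E[\Xi^2+\Delta+1]+C\lambda^{2/\gamma_p}\ln n\le C\delta^2\ln^2n. \tag{7}$$

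It remains to pass to $\|D\|_\mu$. Cover $\mathcal M$ by $N$ brackets of size at most $\delta\sqrt{\ln n}$. Theorem 4.2 allows $\ln N\le Cn\delta^2\ln n$, also when $p=p_*$.

To a bracket $(g,b)$ attach $\ell\doteq\min\{2,(|g-F_*|-b)_+\}$. Since $\mathbb E\,e^{-\ell(X)^2/4}\le e^{-\|\ell\|_\mu^2/8}$, independence and (4) give
$$\mathbb E\max_\ell\big(\|\ell\|_\mu^2-2\|\ell\|_n^2\big)\le8\ln(N)/n.$$
A bracket containing $F_n$ has $\ell\le|D|\le\ell+2b$. With (3), this yields
$$\mathbb E\|D\|_\mu^2\le4\,\mathbb E\|D\|_n^2+16\ln(N)/n+8\rho\,\delta^2\ln n.$$
The first inequality of the theorem follows from (7), and the second from Theorem 4.1. □

## 5 CONCLUSIONS

We have determined the entropy and the minimax regression rate of bounded monotone operators, and have shown that a convex program is near-optimal. Under mild conditions on the design, monotonicity alone yields the same rate as Lipschitz continuity.

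Some questions remain. At the critical values $p=p_*$ and $q=d$, our bounds match only up to logarithmic factors. Our risk constants grow rapidly with $d$, unlike those of Balázs et al. (2015) for convex regression. We also do not know whether the logarithms in Theorem 4.4 can be removed.

# A Appendix

Fix $F\in\mathcal M$. For $x,v\in\mathbb R^d$ and $r\in(0,1]$, define
$$\omega_x(v)\doteq\langle F(x+v)-F(x-v),v\rangle,\qquad S_r(x)\doteq\{v\in r\mathbb B:\ \omega_x(v)\le r^2\}.$$
We call $S_r(x)$ a *section*. The function $t\mapsto\langle F(x+tv),v\rangle$ is nondecreasing, so $0\le\omega_x(tv)\le t\,\omega_x(v)\le2t|v|$ for $t\in[0,1]$. Consequently,

$$\tfrac12r^2\mathbb B\subseteq S_r(x),\qquad\tfrac14S_r(x)\subseteq S_{r/2}(x)\subseteq S_r(x). \tag{8}$$

### A.1 Volume of the sections

The next lemma is the main step. It uses the convex function of Fitzpatrick (1988), the enlargements of Burachik et al. (1997), and the link between saddle functions and monotone operators (Krauss, 1985). Integrating a covariance determinant through a log-Laplace transform is an idea we take from Klartag (2006).

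**Lemma A.1.** *For every $r\in(0,1]$ there is a continuous function $J\ge1$ with $\int_{2\mathbb B}J\,dx\le\operatorname{vol}(5\mathbb B)$ such that, for all $x\in2\mathbb B$, the section $S_r(x)$ contains an ellipsoid of volume $c\,r^dJ(x)^{-1/2}$.*

*Proof.* **Step 1: construction of $J$.** Let $\epsilon\doteq r^2$ and
$$\varphi(x,y)\doteq\sup_{w\in5\mathbb B}\ \big\{\langle y,w\rangle+\langle F(w),x-w\rangle\big\}.$$
This function is jointly convex and is $1$-Lipschitz in $x$. Convolve it in $x$ with a smooth probability density supported in $\epsilon\mathbb B$. The result $\bar\varphi$ keeps both properties, and $|\bar\varphi-\varphi|\le\epsilon$. Define the smooth function
$$H(x,z)\doteq\epsilon\ln\int_{2\mathbb B}\exp\Big(\frac{\langle z,y\rangle-\bar\varphi(x,y)}{\epsilon}\Big)\,dy.$$
It satisfies $|\nabla_xH|\le1$ and $|\nabla_zH|\le2$. It is concave in $x$, because marginals of log-concave functions are log-concave (Prékopa, 1973).

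Let $\pi_x$ be the probability density on $2\mathbb B$ proportional to the integrand at $z=x$, and let $\Sigma(x)$ be its covariance matrix. Then $\nabla_z^2H(x,x)=\Sigma(x)/\epsilon$. Set
$$J(x)\doteq\det\big(I+\Sigma(x)/\epsilon\big),\qquad\nu(x)\doteq x+(\nabla_zH-\nabla_xH)(x,x).$$

The mixed derivatives of $H$ contribute a skew-symmetric matrix to the Jacobian $D\nu$. So the symmetric part of $D\nu$ is $I+\nabla_z^2H-\nabla_x^2H\succeq I+\Sigma/\epsilon$. In particular, $\nu$ is injective.

For $P\succ0$ and skew-symmetric $A$ we have $\det(P+A)\ge\det P$, since the nonzero eigenvalues of $P^{-1/2}AP^{-1/2}$ come in conjugate imaginary pairs. Hence $\det D\nu\ge J$. As $\nu(2\mathbb B)\subseteq5\mathbb B$, a change of variables gives the bound on $\int J$.

**Step 2: width of the enlargement.** Fix $x\in2\mathbb B$ and let
$$\tau(y)\doteq\varphi(x,y)-\langle x,y\rangle=\sup_{w\in5\mathbb B}\langle y-F(w),w-x\rangle .$$
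This convex function is nonnegative, vanishes at $F(x)$, and is at least $|y|-1$. So $\Lambda\doteq\{\tau\le\epsilon\}$ is a convex body in $2\mathbb B$. We claim that

$$|v|\le1,\ \ \omega_x(v)>\epsilon\quad\Longrightarrow\quad\max_{y,y'\in\Lambda}\langle y-y',v\rangle\ge\epsilon/3. \tag{9}$$

The function $\tau$ is the convex conjugate of $\psi(u)\doteq\langle F(x+u),u\rangle$, defined on $5\mathbb B-x$. At interior points of this set, including $\pm2v$, the conjugate $\tau^*(u)$ therefore equals the infimum of $\mathbb E\psi(U)$ over finitely supported random vectors $U$ with mean $u$.

Let $U,U'$ be independent vectors of this kind, with means $2v$ and $-2v$. Put $\bar y\doteq\mathbb EF(x+U)$ and $\bar y'\doteq\mathbb EF(x+U')$. Apply (1) to the pairs $(x+U,x+v)$, $(x+U',x-v)$ and $(x+U,x+U')$, and take expectations:
$$\begin{aligned}\mathbb E\psi(U)&\ge\langle\bar y,v\rangle+\langle F(x+v),v\rangle,\\ \mathbb E\psi(U')&\ge-\langle\bar y',v\rangle-\langle F(x-v),v\rangle,\\ \mathbb E\psi(U)+\mathbb E\psi(U')&\ge-2\langle\bar y-\bar y',v\rangle.\end{aligned}$$
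Adding half of the third line to the first two shows that $\tau^*(2v)+\tau^*(-2v)\ge\frac23\omega_x(v)>\frac23\epsilon$.

So there are $y,y'$ with $2\langle y-y',v\rangle\ge\frac23\epsilon+s$, where $s\doteq\tau(y)+\tau(y')$. Contract both points towards $F(x)$ by the factor $\epsilon/(\epsilon+s)$. By convexity the new points lie in $\Lambda$, and they witness (9).

**Step 3: from width to variance.** For $t\ge1$, convexity places $\{\tau\le t\epsilon\}$ inside the dilation of $\Lambda$ by $t$ about $F(x)$. Hence $\int e^{-\tau/\epsilon}dy\le(1+d!)\operatorname{vol}(\Lambda)$. Together with $|\bar\varphi-\varphi|\le\epsilon$, this gives $\pi_x\ge c/\operatorname{vol}(\Lambda)$ on $\Lambda$.

Let $v$ be as in (9), and let $\zeta\ge\epsilon/3$ be the maximum there. At some $y_0\in\Lambda$, the function $\langle\cdot,v\rangle$ differs from its $\pi_x$-mean by at least $\zeta/2$. It then differs by at least $\zeta/4$ on $y_0+\frac14(\Lambda-y_0)$, a set of $\pi_x$-probability at least $c4^{-d}$. Thus $v^\top\Sigma(x)v>c_0\epsilon^2$ for a constant $c_0\le1$.

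It follows that the ellipsoid $\{v:v^\top(I+\Sigma(x)/\epsilon)v\le c_0\epsilon\}$ lies in $S_r(x)$. It has the stated volume. □

### A.2 Local affine structure

**Lemma A.2.** *There are matrices $M_r(x)$, for $x\in\mathbb R^d$ and $r\in(0,1]$, with singular values in $[cr^2,r]$, such that the following hold with $M\doteq M_r(x)$.*

*(a) $cM\mathbb B\subseteq S_r(x)\subseteq CM\mathbb B$.*

*(b) $M_{r/2}(x)\sim M$, and $M_r(x')\sim M$ for all $x'\in x+2M\mathbb B$.*

*(c) If $G$ and $2F-G$ are both monotone, then some affine map $a$ satisfies $|M^\top(G-a)|\le Cr^2$ on $x+2M\mathbb B$.*

*Proof.* Among the matrices with all columns in $S_r(x)$, choose $V$ whose absolute determinant is at least half the supremum. By Cramer's rule, $S_r(x)\subseteq V[-2,2]^d$. For $G$ as in (c), consider the monotone map
$$\Phi(u)\doteq V^\top\big(G(x+Vu)-G(x)\big)/(2r^2).$$
Monotonicity of $2F-G$ gives $\Phi_i(e_i)-\Phi_i(-e_i)\le\omega_x(Ve_i)/r^2\le1$. As $\Phi(0)=0$, we get $0\le s\,\Phi_i(se_i)\le1$ for $s=\pm1$.

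For $i\ne j$ and signs $s,t$, monotonicity between $se_i$ and $te_j$ now yields
$$t\,\Phi_j(se_i)+s\,\Phi_i(te_j)\le2.$$
The four left-hand sides sum to zero, so each has absolute value at most $6$. Multiplying by $st$, we obtain $|s\,\Phi_j(se_i)+t\,\Phi_i(te_j)|\le6$.

Let $A$ be the skew-symmetric matrix with $A_{ji}\doteq\Phi_j(e_i)$ for $i<j$. Then $\Psi(u)\doteq\Phi(u)-Au$ is monotone, and the last bound gives $|\Psi(\pm e_i)|_\infty\le12$ for all $i$. For $|u|_1\le1/2$, choose $w=\pm e_i$ with $\langle\Psi(u),w\rangle=|\Psi(u)|_\infty$. Then
$$\tfrac12|\Psi(u)|_\infty\le\langle\Psi(u),w-u\rangle\le\langle\Psi(w),w-u\rangle\le18.$$

Put $W(x)\doteq V/(4\sqrt d)$. Its operator norm is at most $r/4$, and $S_r(x)\subseteq8d\,W(x)\mathbb B$. With $a(x')\doteq G(x)+2r^2V^{-\top}AV^{-1}(x'-x)$, we have shown

$$|W(x)^\top(G-a)|\le Cr^2\quad\text{on }x+2W(x)\mathbb B. \tag{10}$$

Now take $G=F$. The linear part of $a$ is skew-symmetric, so subtracting $a$ from $F$ does not change $\omega$. By (10), $\omega_{x'}(v)\le Cr^2$ for all $x'\in x+W(x)\mathbb B$ and $v\in W(x)\mathbb B$. For these $x'$, therefore,

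$$c\,W(x)\mathbb B\subseteq S_r(x')\subseteq8d\,W(x')\mathbb B. \tag{11}$$

So $W(x)\mathbb B\subseteq\kappa W(x')\mathbb B$ for a constant $\kappa\ge1$. If $x'\in x+\kappa^{-1}W(x)\mathbb B$, this implies $x\in x'+W(x')\mathbb B$, and the inclusion also holds with $x$ and $x'$ exchanged.

Set $M_r(x)\doteq W(x)/(2\kappa)$. This gives the second half of (b). Part (c) follows from (10), and (a) is (11) at $x'=x$. Finally, (a) and (8) give the first half of (b) and the lower bound on the singular values. □

### A.3 Proof of Theorem 3.1

Fix a level $r$, and call $x+(1+\kappa^2)^{-1}M_r(x)\mathbb B$ the *core* of $x$. Choose a maximal set $Z\subseteq\mathbb B$ of points with disjoint cores. It is finite, since the cores lie in $2\mathbb B$ and contain balls of radius $cr^2$. Let $\mathcal E_r\doteq\{z+M_r(z)\mathbb B:z\in Z\}$.

The core of any $x\in\mathbb B$ meets the core of some $z\in Z$, say at $w$. Then $M_r(x)\mathbb B\subseteq\kappa M_r(w)\mathbb B\subseteq\kappa^2M_r(z)\mathbb B$, so $x\in z+M_r(z)\mathbb B$. Hence the cells cover $\mathbb B$.

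Part (a) is Lemma A.2(c), applied with $G=F$, $F_1$ and $F_2$.

For (b), apply Lemma A.2(b) at a common point of $E^*$ and $(E')^*$ to get $M_E\sim M_{E'}$. The cores of the neighbors of $E$ thus lie in $z_E+CM_E\mathbb B$, and each has volume at least $c\operatorname{vol}(E)$. Cores of the same level are disjoint, so there are at most $C$ neighbors.

For (c), let $w$ lie in the core of $z_E$. Lemma A.2 gives $S_r(w)\subseteq CM_E\mathbb B$, and then Lemma A.1 gives $J(w)\ge c\,r^{2d}/|\det M_E|^2$. The core has volume $c|\det M_E|$, so the integral of $J$ over it is at least $c\,m_E$. The cores are disjoint subsets of $2\mathbb B$, and therefore
$$\sum_{E\in\mathcal E_r}m_E\le C\int_{2\mathbb B}J\,dx\le C.\qquad\square$$
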